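# A short rounding error analysis of error estimation in preconditioned conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error estimate can be used to stop an iteration only if it survives rounding. For the preconditioned conjugate gradient method, Strakoš and Tichý [*BIT*, 45 (2005), pp. 789–817] showed that the Hestenes–Stiefel identity for the $A$-norm of the error holds for the computed quantities, up to two terms of first order in the machine precision $\varepsilon$ and an unspecified $O(\varepsilon^2)$ remainder.

This paper gives a short, self-contained proof. One induction yields both local orthogonality and the monotonicity that the original argument takes from the backward error theory of conjugate gradients. We assume standard floating point arithmetic, a preconditioner applied by triangular solves, and $\varepsilon$ small in terms of the dimension, the number of steps and the condition numbers. The resulting bound has an explicit remainder and an improved condition factor. It implies the original theorem, understood as an expansion in $\varepsilon$ for fixed data and iteration indices.

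**Key words:** preconditioned conjugate gradients, error estimation, local orthogonality, rounding errors.

**AMS subject classification:** 65F10, 65G50.

## 1 Introduction

An iterative solver saves work when it is stopped as soon as its error is acceptable. Since the error is unknown, it must be estimated from quantities that the iteration produces. For methods with short recurrences these quantities may be far from their exact arithmetic values, so an estimate needs a justification that applies to the computed sequence itself.

Let

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb R^{n\times n}$ symmetric positive definite, be solved by the preconditioned conjugate gradient method (PCG). The preconditioner is $M=LL^T$, where $L$ is nonsingular and lower triangular. In exact arithmetic the iterates $x_i$, step lengths $\gamma_i$, residuals $r_i$ and preconditioned residuals $s_i$ satisfy the identity of Hestenes and Stiefel [6],

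$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=\nu_{j,d},\qquad \nu_{j,d}\equiv\sum_{i=j}^{j+d-1}\gamma_i\,(r_i,s_i). \tag{1.2}$$

Strakoš and Tichý established a finite precision counterpart of (1.2), first without preconditioning [12] and then for PCG [13, Theorem 4.4]. For accounts of the subject see [8, 9].

The hard part of their proof is the local orthogonality of $r_{i+1}$ and the direction vector $p_i$. Its analysis leads to ratios of residual norms. In [13] these are controlled by assuming that the final accuracy has not been reached and by invoking the near monotonicity of the error, with reference to Greenbaum's backward error theory [4]. The more recent local orthogonality bound of Bake, Carson and Ma [2, Lemma 3], derived for a study of attainable accuracy, retains a double sum of such ratios. Chen [3] has simplified the related theory for the Lanczos recurrence.

We show that no outside result on monotonicity is needed. Local orthogonality in the earlier steps makes the $A^{-1}$-norm of the *updated* residual almost monotone, and this gives local orthogonality in the next step. Both implications are short once each direction vector is divided by the *computed* value of $(r_i,s_i)$. Under the smallness condition (3.3), which involves the number of steps, we obtain a bound in which no higher order term is discarded (Theorem 3.4). The statement of [13] follows for fixed data and indices as $\varepsilon\to0$ (Theorem 3.5).

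Several ingredients are known. Rescaled direction vectors occur in [6, Section 9]. The ratio $(r_i,p_i)/(r_i,s_i)$ is the quantity on which Al-Baali [1] bases his inductive proof of descent for the Fletcher–Reeves method, and its telescoping corresponds to [13, (4.45)]. The $A^{-1}$-norm of the updated residual is used in [4] and, for steepest descent, in [10, Section 3.1]. The recurrence for the residual gap comes from [5, 11]. Our contribution is to combine these ideas into one short, closed argument.

Section 2 explains the idea in exact arithmetic. Section 3 contains the rounding error analysis, and Section 4 compares it with the original one.

## 2 The PCG error estimate

We consider the usual implementation.

**Algorithm 1.** *PCG for $Ax=b$.* Given $x_0$, set $r_0=b-Ax_0$, $p_0=s_0=M^{-1}r_0$ and $\rho_0=(r_0,s_0)$. For $i=0,1,\dots$ compute

$$
\begin{aligned}
&\gamma_i=\rho_i/(p_i,Ap_i), && x_{i+1}=x_i+\gamma_ip_i, && r_{i+1}=r_i-\gamma_iAp_i,\\
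&s_{i+1}=M^{-1}r_{i+1}, && \rho_{i+1}=(r_{i+1},s_{i+1}), && p_{i+1}=s_{i+1}+(\rho_{i+1}/\rho_i)\,p_i .
\end{aligned}
$$

For the analysis only, define

$$h_i\equiv\gamma_ip_i,\qquad q_i\equiv p_i/\rho_i,\qquad t_i\equiv s_i/\rho_i,\qquad \theta_i\equiv(r_i,q_i). \tag{2.1}$$

In exact arithmetic $q_0=t_0$ and

$$r_{i+1}=r_i-Ah_i,\qquad q_{i+1}=q_i+t_{i+1},\qquad (Ah_i,q_i)=(r_i,t_i)=1. \tag{2.2}$$

Thus the update of $r$ lowers $(r,q)$ by one, and the update of $q$ raises it by one. Hence $\theta_i=1$ for all $i$. Step $i$ therefore reduces the squared $A$-norm of the error by $2(r_i,h_i)-\|h_i\|_A^2=\gamma_i\rho_i(2\theta_i-1)=\gamma_i\rho_i$, which proves (1.2).

## 3 Numerical stability analysis

In the rest of the paper the symbols of Algorithm 1 denote computed quantities. In particular, $\rho_i=\mathrm{fl}[(r_i,s_i)]$. The expressions (2.1) and $\nu_{j,d}$ are formed exactly from these quantities. The proof follows Section 2:

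- The relations (2.2) hold up to small local errors (Subsection 3.1).
- The decrease in one step is governed by $\theta_i$ (Subsection 3.2).
- The numbers $\theta_i$ stay close to one (Subsection 3.3).

Subsection 3.4 sums over $d$ steps, and Subsection 3.5 puts the result in the form used in [13].

### 3.1 Rounding errors in PCG computations

Let $\|\cdot\|$ be the Euclidean or spectral norm. Write $\kappa=\kappa(A)$, $a=\|A\|^{1/2}$ and $\|v\|_*=(v,A^{-1}v)^{1/2}$. Then $\|Av\|_*=\|v\|_A$, $|(v,w)|\le\|v\|_*\|w\|_A$, and

$$\|v\|_A\le a\|v\|\le\kappa^{1/2}\|v\|_A,\qquad \|v\|\le a\|v\|_*\le\kappa^{1/2}\|v\|. \tag{3.1}$$

Fix $j\ge0$ and $d\ge1$, and put $N=j+d$. We suppose that $N$ steps can be executed, so that $r_i\neq0$ and $p_i\ne0$ for $i<N$. With $c\ge1$ the constant of the matrix-vector product in (3.4) below, let

$$K\equiv\max\{\kappa(A),\,(\kappa(A)\kappa(M))^{1/2}\},\qquad \omega\equiv\varepsilon\,(n+c+N)\,K. \tag{3.2}$$

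We assume

$$N\omega\le\eta,\qquad \varepsilon\,n^{3/2}\kappa(M)^{1/2}\le\eta, \tag{3.3}$$

where $\eta>0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that do not grow when $\eta$ is decreased, and $u\lesssim v$ means $u\le Cv$. We repeatedly use $(1+C\omega)^N\le e^{C\eta}\le2$.

Each arithmetic operation is assumed to have relative error at most $\varepsilon$. The elementary consequences are [7, Chapter 3]

$$
\begin{aligned}
\|\mathrm{fl}[v+\alpha w]-(v+\alpha w)\|&\le3\varepsilon(\|v\|+\|\alpha w\|),\\
|\mathrm{fl}[(v,w)]-(v,w)|&\le2n\varepsilon\|v\|\|w\|,\\
\|\mathrm{fl}[Av]-Av\|&\le c\,\varepsilon\|A\|\|v\|.
\end{aligned}\tag{3.4}
$$

For the usual matrix-vector product one can take $c\le2n^{3/2}$. The vector $s_i$ is obtained by two triangular substitutions. By [7, Theorem 8.5], substitution with a nonsingular triangular matrix $T$ solves exactly a system with the same right-hand side and a matrix $T+\Delta$, where $|\Delta|\le2n\varepsilon|T|$ entrywise. Hence $\|\Delta\|\le2n^{3/2}\varepsilon\|T\|$. We quote no other rounding error results.

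By (3.4), the recurrences become

$$x_{i+1}=x_i+h_i+z_i^x,\qquad \|z_i^x\|\lesssim\varepsilon(\|x_i\|+\|h_i\|), \tag{3.5}$$

$$r_{i+1}=r_i-Ah_i+z_i^r,\qquad \|z_i^r\|\lesssim\varepsilon(\|r_i\|+c\|A\|\|h_i\|), \tag{3.6}$$

$$q_{i}=q_{i-1}+t_{i}+z_{i}^q,\qquad \|z_{i}^q\|\lesssim\varepsilon(\|q_{i-1}\|+\|t_{i}\|). \tag{3.7}$$

Here $i<N$, with $i\ge1$ in (3.7), and $q_0=t_0$. To get (3.7), divide the update of $p_i$ by $\rho_i$ and note that its coefficient differs from $\rho_i/\rho_{i-1}$ by a single rounding. By (3.1),

$$\|z_i^x\|_A\lesssim\varepsilon\kappa^{1/2}(\|x_i\|_A+\|h_i\|_A),\qquad \|z_i^r\|_*\lesssim\varepsilon\kappa^{1/2}(\|r_i\|_*+ca\|h_i\|). \tag{3.8}$$

The two normalizations in (2.2) also survive rounding.

**Lemma 3.1.** *Assume (3.3). For $i<N$ the numbers $\rho_i$ and $\gamma_i$ are positive, and*

$$\|r_i\|\|t_i\|\lesssim\kappa(M)^{1/2},\qquad |(r_i,t_i)-1|\lesssim\omega,\qquad |(Ah_i,q_i)-1|\lesssim\omega. \tag{3.9}$$

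*Proof.* The substitutions give $(L+\Delta_1)(L+\Delta_2)^Ts_i=r_i$. With $w=L^Ts_i$ and $G_k=L^{-1}\Delta_k$ this reads

$$L^{-1}r_i=(I+G_1)(I+G_2)^Tw,\qquad \|G_k\|\le2\varepsilon n^{3/2}\kappa(M)^{1/2}\le2\eta .$$

Thus $\|L^{-1}r_i-w\|\le\frac12\|w\|$. Consequently $(r_i,s_i)=(L^{-1}r_i,w)\ge\frac12\|w\|^2>0$, and

$$\|r_i\|\|s_i\|\le\kappa(M)^{1/2}\|L^{-1}r_i\|\|w\|\le3\kappa(M)^{1/2}(r_i,s_i).$$

Now (3.4) gives $|\rho_i-(r_i,s_i)|\lesssim\omega\,(r_i,s_i)$. This proves $\rho_i>0$ and the first two bounds.

The error in the computed denominator of $\gamma_i$ is $\lesssim\varepsilon(n+c)\|A\|\|p_i\|^2\le\omega\,(p_i,Ap_i)$. Since $(Ah_i,q_i)=\gamma_i(p_i,Ap_i)/\rho_i$, the third bound and $\gamma_i>0$ follow. □

### 3.2 Finite precision analysis – one-step identities

Let $D_i\equiv2(r_i,h_i)-\|h_i\|_A^2$. Expanding a square and using $h_i=\gamma_i\rho_iq_i$, we have

$$D_i=\|r_i\|_*^2-\|r_i-Ah_i\|_*^2=\gamma_i\rho_i\,\bigl(2\theta_i-(Ah_i,q_i)\bigr). \tag{3.10}$$

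Denote the error by $e_i\equiv x-x_i$ and the residual gap by $f_i\equiv Ae_i-r_i$. Taking squared $A$-norms in $e_i-h_i=e_{i+1}+z_i^x$ gives

$$\|e_i\|_A^2-\|e_{i+1}\|_A^2=D_i+2(f_i,h_i)+(Az_i^x,\,2e_{i+1}+z_i^x). \tag{3.11}$$

Both identities are exact. The first involves neither the iterates nor the residual gap, and it is the only one needed for local orthogonality.

### 3.3 Local orthogonality and monotonicity

The following induction is the core of the proof.

**Lemma 3.2.** *Assume (3.3). Then, for $i<N$ and $k\le l\le N$,*

$$|\theta_i-1|\lesssim N\omega,\qquad \|h_i\|_A\le2\|r_i\|_*,\qquad \|r_l\|_*\le2\|r_k\|_*. \tag{3.12}$$

*Proof.* Let $0\le m\le N$ and suppose that $\theta_i\ge3/4$ for all $i<m$. For $m=0$ this is vacuous.

*Monotonicity.* For $i<m$, (3.9) and (3.10) give $D_i\ge0$, that is, $\|r_i-Ah_i\|_*\le\|r_i\|_*$. Hence $\|h_i\|_A\le2\|r_i\|_*$. Then (3.8) and (3.1) give $\|z_i^r\|_*\lesssim\varepsilon c\kappa\|r_i\|_*$, so $\|r_{i+1}\|_*\le(1+C\omega)\|r_i\|_*$. Therefore

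$$\|r_l\|_*\le2\|r_k\|_*,\qquad k\le l\le m.$$

*The next value of $\theta$.* Let $m<N$ and $k\le l\le m$. The last inequality and (3.1) give $\|r_l\|\le2\kappa^{1/2}\|r_k\|$, and (3.7) gives $\|q_k\|\le2\sum_{i\le k}\|t_i\|$. By the first bound in (3.9),

$$\|r_l\|\|t_k\|\lesssim K,\qquad \|r_l\|\|q_k\|\lesssim NK. \tag{3.13}$$

Since $h_i$ is a positive multiple of $q_i$, we also have $\|A\|\|h_i\|\|q_i\|\le\kappa\,(Ah_i,q_i)\lesssim\kappa$. With (3.6) and (3.13) this yields

$$|(z_i^r,q_i)|\lesssim\varepsilon(NK+c\kappa)\le\omega,\qquad i\le m. \tag{3.14}$$

For $i<m$, the recurrences (3.6) and (3.7) give

$$\theta_{i+1}-\theta_i=\bigl[(r_{i+1},t_{i+1})-(Ah_i,q_i)\bigr]+(r_{i+1},z_{i+1}^q)+(z_i^r,q_i).$$

Each of the three terms is $\lesssim\omega$ in absolute value: the first by (3.9), the second by (3.7) and (3.13), and the third by (3.14). Also $|\theta_0-1|=|(r_0,t_0)-1|\lesssim\omega$. Summing, we obtain $|\theta_m-1|\le C_0N\omega$.

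The constant $C_0$ does not depend on $m$, because the induction hypothesis was used only through $\theta_i\ge3/4$. For $\eta\le1/(4C_0)$ we get $\theta_m\ge3/4$, and the induction continues. The monotonicity step with $m=N$ completes the proof. □

By (3.6), $(r_{i+1},q_i)=\theta_i-(Ah_i,q_i)+(z_i^r,q_i)$. Thus (3.9), (3.12) and (3.14) also give a version of [13, Theorem 4.3] without a remainder.

**Theorem 3.3.** *Under the assumptions of Subsection 3.1, including (3.3),*

$$|(r_{i+1},p_i)|\le C\,\varepsilon\,K\,N(n+c+N)\,(r_i,s_i),\qquad i<N.$$

### 3.4 Finite precision analysis – the estimate

It remains to bound the last two terms of (3.11). Put

$$\beta\equiv\|A\|^{1/2}\Bigl(\|x\|+\max_{0\le i\le j}\|x_i\|\Bigr),\qquad F\equiv\varepsilon\,cN\kappa^{1/2}\beta,\qquad R\equiv\|e_j\|_A+F. \tag{3.15}$$

By (3.3), $F\le\beta$, and hence $R\le2\beta$.

*The residual gap.* From (3.4) and (3.1), $\|f_0\|_*\lesssim F/N$, so $\|r_0\|_*\le\|e_0\|_A+\|f_0\|_*\lesssim\beta$. By Lemma 3.2, $\|r_k\|_*\lesssim\beta$ and $\|h_k\|_A\lesssim\beta$ for all $k<N$. Since $\|x_k\|_A\le\|x\|_A+\|r_k\|_*+\|f_k\|_*$, (3.8) gives

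$$\|z_k^x\|_A\lesssim\varepsilon\kappa^{1/2}(\beta+\|f_k\|_*). \tag{3.16}$$

By (3.5) and (3.6), $f_{k+1}=f_k-Az_k^x-z_k^r$. Using (3.8) and (3.16), we get

$$\|f_{k+1}\|_*\le(1+C\omega)\|f_k\|_*+C\varepsilon\kappa^{1/2}(\beta+ca\|h_k\|).$$

For $k<j$, (3.5) shows that $a\|h_k\|\lesssim\beta$. For $k\ge j$ we use $a\|h_k\|\le\kappa^{1/2}\|h_k\|_A$. Solving the recurrence gives

$$\|f_i\|_*\lesssim F+\omega\sum_{k=j}^{i-1}\|h_k\|_A,\qquad j\le i\le N. \tag{3.17}$$

*Sizes after step $j$.* The case $i=j$ of (3.17) gives $\|r_j\|_*\lesssim R$. By Lemma 3.2, $\|r_i\|_*\lesssim R$ for $j\le i\le N$, and

$$S\equiv\sum_{i=j}^{N-1}\|h_i\|_A\lesssim dR .$$

Since $d\omega\le1$, (3.17) gives $\|f_i\|_*\lesssim R$ in the same range. Using $\|e_i\|_A=\|r_i+f_i\|_*$ and (3.16), we obtain

$$\|e_{i+1}\|_A\lesssim R,\qquad \|z_i^x\|_A\lesssim F,\qquad j\le i<N. \tag{3.18}$$

*Summation.* The numbers $D_i$, $\|h_i\|_A^2$ and $\gamma_i(r_i,s_i)$ equal $\gamma_i\rho_i>0$ multiplied, respectively, by

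$$2\theta_i-(Ah_i,q_i),\qquad (Ah_i,q_i),\qquad (r_i,t_i).$$

By Lemmas 3.1 and 3.2, each factor is within $CN\omega$ of one. Hence

$$\Bigl|\sum_{i=j}^{N-1}D_i-\nu_{j,d}\Bigr|\lesssim N\omega\,\nu_{j,d},\qquad S^2\le d\sum_{i=j}^{N-1}\|h_i\|_A^2\lesssim d\,\nu_{j,d}.$$

Now sum (3.11) over $j\le i<N$. By (3.17) and (3.18), its last two terms contribute in absolute value at most a constant multiple of

$$(F+\omega S)S+dFR\lesssim d\omega\,\nu_{j,d}+dFR.$$

Altogether,

$$\bigl|\,\|e_j\|_A^2-\|e_N\|_A^2-\nu_{j,d}\bigr|\lesssim N\omega\,\nu_{j,d}+dF\,\|e_j\|_A+dF^2 .$$

Splitting the discrepancy in proportion to the three terms on the right proves the main result.

**Theorem 3.4.** *There are absolute constants $\eta,C>0$ with the following property. Let $N=j+d$ steps of Algorithm 1 be executed in the arithmetic of Subsection 3.1, and let (3.3) hold. Then*

$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=\nu_{j,d}+\nu_{j,d}E^{(1)}_{j,d}+\|x-x_j\|_A\,E^{(2)}_{j,d}+E^{(3)}_{j,d},$$

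*where*

$$|E^{(1)}_{j,d}|\le C\,\varepsilon\,K\,N(n+c+N),\qquad |E^{(2)}_{j,d}|\le C\,dF,\qquad |E^{(3)}_{j,d}|\le C\,dF^2,$$

*$K$ is given by (3.2), and*

$$F=\varepsilon\,cN\,\|A\|^{1/2}\kappa(A)^{1/2}\Bigl(\|x\|+\max_{0\le i\le j}\|x_i\|\Bigr).$$

The theorem allows $N>n$ and a complete loss of global orthogonality. It also applies after the final accuracy has been reached.

The dependence on the number of steps is of the same order as in the bounds derived in [13, (4.55), (4.58)]. The first condition in (3.3) says that the bound for $E^{(1)}_{j,d}$ is small, as is assumed in [13] when the theorem is applied. Moreover, $K\le\max\{\kappa(A),\kappa(M)\}$. For $c\le2n^{3/2}$, condition (3.3) therefore holds whenever the two quantities assumed small in [13], namely $\varepsilon(n+c)\kappa(A)$ and $\varepsilon n^2\kappa(M)$, are at most $\eta/(6N^2)$.

### 3.5 The first order form

Theorem 4.4 of [13] is stated with an unspecified $O(\varepsilon^2)$ remainder and with polynomials in $n$ and $d$ alone. To recover this wording, fix $A,L,b,x_0,j,d$, take $c\le2n^{3/2}$, and let $\varepsilon\to0$. Then (3.3) eventually holds. The iterates stay bounded, by (3.5) and the bound $\|h_i\|_A\le4\|r_0\|_*$ from Lemma 3.2. Thus $F=O(\varepsilon)$ and $E^{(3)}_{j,d}=O(\varepsilon^2)$. Also

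$$K\le\kappa(A,M)\equiv\max\{\kappa(A),\,\kappa(M)\kappa(A)^{1/2}\}.$$

If $j\le n$, it suffices to insert $N\le n+d$ and $c\le2n^2$ into Theorem 3.4.

If $j>n$, recall that exact PCG reaches a zero residual at some step $m\le n$ and divides only by nonzero numbers before then [6]. The computed $r_m$ is a rational function of the individual rounding errors. This function is regular and vanishes when the errors are all zero, so $r_m=O(\varepsilon)$. Lemma 3.2 gives $r_j=O(\varepsilon)$, and then (3.17) gives $R=O(\varepsilon)$. Subsection 3.4 shows that $\|e_j\|_A^2$, $\|e_N\|_A^2$ and $\nu_{j,d}$ are all $\lesssim dR^2=O(\varepsilon^2)$. We may therefore take $E^{(1)}_{j,d}=E^{(2)}_{j,d}=0$.

The two cases give the theorem in its original form.

**Theorem 3.5** (Strakoš and Tichý [13, Theorem 4.4]). *Let $\varepsilon(n+c)\kappa(A)\ll1$ and $\varepsilon n^2\kappa(M)\ll1$, and let $j+d$ steps of Algorithm 1 be executed with the usual matrix-vector product. Then*

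$$\|x-x_j\|_A^2-\|x-x_{j+d}\|_A^2=\nu_{j,d}+\nu_{j,d}E^{(1)}_{j,d}+\|x-x_j\|_A\,E^{(2)}_{j,d}+O(\varepsilon^2),$$

*where the remainder refers to $\varepsilon\to0$ with the data, $j$ and $d$ fixed, and*

$$
\begin{aligned}
|E^{(1)}_{j,d}|&\le\varepsilon\,\kappa(A,M)\,p^{(1)}(n,d),\\
|E^{(2)}_{j,d}|&\le\varepsilon\,\|A\|^{1/2}\kappa(A)^{1/2}\Bigl(\|x\|+\max_{0\le i\le j+1}\|x_i\|\Bigr)\,p^{(2)}(n,d).
\end{aligned}
$$

*One can take $p^{(1)}(n,d)=C(n+d)(n^2+d)$ and $p^{(2)}(n,d)=Cn^2d(n+d)$ with an absolute constant $C$.*

**Remark.** Finite termination was used only to remove $j$ from the polynomials when $j>n$, and that removal is purely asymptotic. At a fixed precision the bound to use is Theorem 3.4. We do not claim a bound uniform in $j$ at fixed precision, and the derivation in [13] does not provide one.

## 4 Conclusions

Under condition (3.3), the stability of the estimate $\nu_{j,d}$ comes down to one fact: the scalar $(r_i,p_i)/\mathrm{fl}[(r_i,s_i)]$ changes by at most $C\omega$ per step.

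Compared with [13], the proof is simpler in three places. Scaling by the computed inner product removes the separate error analysis of the direction coefficients and of their products. Proving monotonicity within the induction removes the appeal to backward error theory and the assumption on the final accuracy. Keeping the preconditioner in factored form reduces its analysis to a few lines.

The same argument replaces $\kappa(M)\kappa(A)^{1/2}$ by $(\kappa(M)\kappa(A))^{1/2}$ in the condition factor and bounds the second order remainder explicitly.
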